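# A short proof of strong convergence of an inertial viscosity method for split generalized equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Olona and Narain on the strong convergence of an inertial viscosity method in real Hilbert spaces. The method approximates a solution of a split generalized equilibrium problem that is also a fixed point of a demimetric mapping $S$. We assume that such a solution exists, that the bifunctions satisfy the usual monotonicity, convexity and semicontinuity conditions, that $I-S$ is demiclosed at zero, and that the parameters obey standard control conditions. Several of these hypotheses are used in the original proof but omitted from the original statement, which is false without them. Our proof shows that every sufficiently late step either lands close to the solution or contracts the distance to it. It needs no preliminary boundedness argument and no convergence lemma for real sequences.

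*2020 Mathematics Subject Classification:* 47J25, 65K15, 90C33.

*Keywords:* Equilibrium problem, demimetric mapping, viscosity approximation, strong convergence.

## 1. Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, $Fix(S)$ for the fixed point set of $S$, and $P_D$ for the metric projection onto a nonempty closed convex set $D$. For a bifunction $G:D\times D\to\mathbb R$, put
$$EP(G)=\{x\in D: G(x,y)\ge0\ \text{ for all } y\in D\}.$$

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $L:H_1\to H_2$ be bounded and linear. Given $F_1,\phi_1:C\times C\to\mathbb R$ and $F_2,\phi_2:Q\times Q\to\mathbb R$, write $G_i=F_i+\phi_i$. The *split generalized equilibrium problem* of Kazmi and Rizvi [7] asks for $x\in EP(G_1)$ with $Lx\in EP(G_2)$. Adding a fixed point constraint for $S:H_1\to H_1$ gives the solution set
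$$\Gamma=Fix(S)\cap EP(G_1)\cap L^{-1}\big(EP(G_2)\big).\tag{1.1}$$

In 2025, Olona and Narain [10] proposed a method for finding a point of $\Gamma$ when $S$ is demimetric. It combines inertia, a self-adaptive step size and the viscosity approximation of Moudafi [9]. Their main result [10, Theorem 3.3] asserts strong convergence. The proof first bounds the iterates and derives a recursion for their squared distances to the solution. It then estimates four residuals separately and applies a lemma of Saejung and Yotkaew [11].

Aoyama and Kohsaka [1] had treated viscosity approximation for general sequences of quasinonexpansive mappings. The shortest analysis we know of a scheme close to that of [10] is due to Sulaver [12, Theorem 4.1]. That scheme has neither inertia nor the self-adaptive step size, but it allows vanishing parameters, which we do not consider. Its proof rests on a boundedness lemma with a squared recursion, a lemma on real sequences, and Minty's line segment argument [12, Lemmas 2.1–2.3].

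In this paper we prove the theorem of [10] without these three steps. The hypotheses, listed in Section 3, are implied by those used in the original proof (see Remark 3.3). Let $p$ be the proposed limit, $\delta_n$ the viscosity weights and $\tau$ the contraction constant. We show that, for each $\eta>0$ and all large $n$,
$$\|x_{n+1}-p\|\le\max\Big\{\eta,\ \big(1-\tfrac{1-\tau}{2}\delta_n\big)\|x_n-p\|\Big\}.\tag{1.2}$$
Convergence follows by iterating (1.2). At indices where (1.2) fails, a single inequality for the *unsquared* distance bounds the iterates, makes all the residuals vanish, and then gives a contradiction. Apart from textbook Hilbert space facts, we quote only the existence of equilibrium resolvents, which is needed to define the algorithm.

Several ingredients are known. Examining only the indices at which the distance fails to decrease is an idea of Maingé [8], developed in [11]; related selections occur in [2, Lemma 3.1] and [12, Lemma 2.2]. The alternative "close to the solution, or else descending" is classical for subgradient-type methods; compare Fukushima [6]. The facts in Section 2 and the descent estimates in Lemma 3.1 are standard, and we include their short proofs. Our contribution is the direct derivation of (1.2), which replaces both the boundedness argument and the sequence lemma.

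Section 2 collects the facts about demimetric mappings and resolvents. Section 3 states the algorithm and proves the theorem. Section 4 gives an explicit example, which also shows that the statement printed in [10] needs additional hypotheses.

## 2. Preliminaries

**Definition 2.1.** Let $k<1$. A mapping $U:H\to H$ with $Fix(U)\neq\emptyset$ is *$k$-demimetric* if
$$\langle x-p,\,x-Ux\rangle\ge\tfrac{1-k}{2}\|x-Ux\|^2\qquad(x\in H,\ p\in Fix(U)).\tag{2.1}$$
We call $I-U$ *demiclosed at zero* if $x_n\rightharpoonup q$ and $x_n-Ux_n\to0$ imply $Uq=q$.

For such a mapping, expanding the square and using (2.1) gives
$$\|x-t(x-Ux)-p\|^2\le\|x-p\|^2-t(1-k-t)\|x-Ux\|^2\qquad(t\ge0).\tag{2.2}$$
Moreover, $Fix(U)$ is closed and convex (compare [3, Proposition 2.6]). Indeed, for each $x$ the inequality in (2.1) defines a closed convex set of points $p$. The intersection of these sets is $Fix(U)$, as the choice $x=p$ shows.

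**Assumption 2.2.** The set $D\subseteq H$ is nonempty, closed and convex, and $G:D\times D\to\mathbb R$ satisfies, for all $x,y,z\in D$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for every $r>0$ and $x\in H$ there is $u\in D$ such that
$$G(u,y)+\tfrac1r\langle y-u,\,u-x\rangle\ge0\qquad(y\in D).\tag{2.3}$$
This existence theorem is due to Blum and Oettli [4]; see also [5, Lemma 2.12].

**Lemma 2.3.** *Under Assumption 2.2, the point $u=:T_rx$ in (2.3) is unique, and $Fix(T_r)=EP(G)$. Furthermore:*

(i) *if $EP(G)\ne\emptyset$, then $T_r$ is $(-1)$-demimetric;*

(ii) *if $x_n\rightharpoonup q$, $x_n-T_{r_n}x_n\to0$ and $\inf_n r_n>0$, then $q\in EP(G)$.*

*Proof.* Let $u$ and $u'$ solve (2.3) for the data $(r,x)$ and $(s,x')$. Test each inequality at the other solution, add, and use (A2):
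$$\Big\langle u-u',\ \frac{x-u}{r}-\frac{x'-u'}{s}\Big\rangle\ge0.\tag{2.4}$$
Taking $(s,x')=(r,x)$ gives uniqueness, and $Fix(T_r)=EP(G)$ is then immediate from (2.3).

Taking $x'=u'=p\in EP(G)$ gives $\langle T_rx-p,\,x-T_rx\rangle\ge0$, which is (i).

For (ii), take $(r,x)=(r_n,x_n)$ and $(s,x')=(1,q)$. The first factor in (2.4) converges weakly to $q-T_1q$, and the second converges strongly to $-(q-T_1q)$. Hence $-\|q-T_1q\|^2\ge0$, so $q\in Fix(T_1)=EP(G)$. $\square$

## 3. Main result

We keep the notation of (1.1) and make the following standing assumptions:

- $G_1$ and $G_2$ satisfy Assumption 2.2 on $C$ and $Q$; their resolvents are denoted by $T^{(1)}_r$ and $T^{(2)}_r$.
- $S:H_1\to H_1$ is $k$-demimetric, and $I-S$ is demiclosed at zero.
- $f:H_1\to H_1$ is a contraction with constant $\tau\in[0,1)$.
- $\Gamma\neq\emptyset$.

By Section 2, $\Gamma$ is closed and convex. The contraction $P_\Gamma f$ therefore has a unique fixed point $p$, and
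$$\langle f(p)-p,\,q-p\rangle\le0\qquad(q\in\Gamma).\tag{3.1}$$

**Algorithm** ([10]). Choose $x_0,x_1\in H_1$. For $n\ge1$, compute
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
e_n=(I-T^{(2)}_{r_n})Lw_n,\qquad v_n=w_n-\gamma_nL^*e_n,\qquad u_n=T^{(1)}_{r_n}v_n,\\
y_n=\alpha_nw_n+(1-\alpha_n)u_n,\\
z_n=\beta_ny_n+(1-\beta_n)Sy_n,\\
x_{n+1}=\delta_nf(x_n)+\mu_nx_n+\lambda_nz_n.
\end{cases}\tag{3.2}$$
Here $\alpha_n,\beta_n,\mu_n,\lambda_n\in[0,1]$, $\delta_n,r_n>0$, $\theta_n\ge0$, and:

- (C1) $\delta_n+\mu_n+\lambda_n=1$, $\delta_n\to0$ and $\sum_n\delta_n=\infty$;
- (C2) $\theta_n\|x_n-x_{n-1}\|/\delta_n\to0$, that is, $\|w_n-x_n\|/\delta_n\to0$;
- (C3) each of $\lambda_n$, $\;1-\alpha_n$, $\;(1-\beta_n)(\beta_n-k)$ and $r_n$ has a positive lower limit;
- (C4) $\gamma_n\ge\epsilon$ and $\gamma_n\|L^*e_n\|^2\le\|e_n\|^2$, for a fixed $\epsilon>0$.

After discarding finitely many indices, we may suppose that the four sequences in (C3) are bounded below by a constant $c>0$.

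**Lemma 3.1.** *The numbers $d_n=\|w_n-p\|-\|z_n-p\|$ are nonnegative. If $d_n\to0$ and $w_n\rightharpoonup q$ along a subsequence, then $z_n-w_n\to0$ along that subsequence and $q\in\Gamma$.*

*Proof.* Lemma 2.3(i) gives $\langle w_n-p,L^*e_n\rangle=\langle Lw_n-Lp,e_n\rangle\ge\|e_n\|^2$, and (C4) gives
$$\|v_n-w_n\|^2=\gamma_n^2\|L^*e_n\|^2\le\gamma_n\|e_n\|^2.\tag{3.3}$$
These two inequalities yield the first line below. The second and fourth lines are (2.2) for $T^{(1)}_{r_n}$ with $t=1$ and for $S$ with $t=1-\beta_n$. The third is convexity.
$$\begin{aligned}
\|v_n-p\|^2&\le\|w_n-p\|^2-\gamma_n\|e_n\|^2,\\
\|u_n-p\|^2&\le\|v_n-p\|^2-\|v_n-u_n\|^2,\\
\|y_n-p\|^2&\le\alpha_n\|w_n-p\|^2+(1-\alpha_n)\|u_n-p\|^2,\\
\|z_n-p\|^2&\le\|y_n-p\|^2-(1-\beta_n)(\beta_n-k)\|y_n-Sy_n\|^2.
\end{aligned}$$
Together they give
$$c\big(\gamma_n\|e_n\|^2+\|v_n-u_n\|^2+\|y_n-Sy_n\|^2\big)\le\|w_n-p\|^2-\|z_n-p\|^2.\tag{3.4}$$
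In particular, $d_n\ge0$.

Along the given subsequence, the right side of (3.4) is at most $2d_n\|w_n-p\|\to0$. By (3.3) and $\gamma_n\ge\epsilon$, the vectors $e_n$, $v_n-w_n$, $v_n-u_n$ and $y_n-Sy_n$ all tend to zero. Hence so do $y_n-w_n$ and $z_n-w_n$. Demiclosedness, applied to $y_n\rightharpoonup q$, gives $Sq=q$. Lemma 2.3(ii), applied to $v_n\rightharpoonup q$ and to $Lw_n\rightharpoonup Lq$, gives $q\in EP(G_1)$ and $Lq\in EP(G_2)$. $\square$

**Theorem 3.2.** *Under the standing assumptions and (C1)–(C4), the sequence $\{x_n\}$ generated by (3.2) converges strongly to the point $p\in\Gamma$ with $p=P_\Gamma f(p)$.*

*Proof.* Put $a_n=\|x_n-p\|$ and $\kappa=(1-\tau)/2$, and fix $\eta>0$. It suffices to find $N$ such that
$$a_{n+1}\le\max\{\eta,\ (1-\kappa\delta_n)a_n\}\qquad(n\ge N).\tag{3.5}$$
Indeed, induction then gives $a_{n+1}\le\max\{\eta,\ a_N\prod_{j=N}^n(1-\kappa\delta_j)\}$. The product tends to zero by (C1), so $\limsup a_n\le\eta$, and $\eta$ is arbitrary.

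Suppose that the inequality in (3.5) fails for all $n$ in an infinite set $J$. From now on, $n$ runs through $J$. Since $a_{n+1}>\eta$, we can define
$$b_n=\frac{\langle f(p)-p,\ x_{n+1}-p\rangle}{a_{n+1}}\le\|f(p)-p\|.$$
Take the inner product of
$$x_{n+1}-p=\delta_n(f(p)-p)+\delta_n(f(x_n)-f(p))+\mu_n(x_n-p)+\lambda_n(z_n-p)$$
with the unit vector $(x_{n+1}-p)/a_{n+1}$. Using $\|z_n-p\|\le a_n+\|w_n-x_n\|-d_n$ and $\tau\delta_n+\mu_n+\lambda_n=1-2\kappa\delta_n$, we obtain
$$(1-\kappa\delta_n)a_n<a_{n+1}\le\delta_nb_n+(1-2\kappa\delta_n)a_n+\|w_n-x_n\|-c\,d_n.$$
Therefore
$$\kappa a_n+c\,\frac{d_n}{\delta_n}\le b_n+\frac{\|w_n-x_n\|}{\delta_n}.\tag{3.6}$$

The right side of (3.6) is bounded above, and both terms on the left are nonnegative. Thus $\{x_n\}_{n\in J}$ is bounded and $d_n\to0$. Passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup q$. By (C2), also $w_n\rightharpoonup q$. Lemma 3.1 now gives $q\in\Gamma$ and
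$$x_{n+1}-x_n=\delta_n(f(x_n)-x_n)+\lambda_n(z_n-w_n)+\lambda_n(w_n-x_n)\to0.$$

Hence the numerator of $b_n$ tends to $\langle f(p)-p,q-p\rangle$, which is nonpositive by (3.1). The denominator exceeds $\eta$, so $\limsup b_n\le0$. Now (3.6) forces $a_n\to0$, and consequently
$$\eta<a_{n+1}\le a_n+\|x_{n+1}-x_n\|\to0,$$
a contradiction. $\square$

**Remark 3.3.** Theorem 3.2 contains [10, Theorem 3.3] with the hypotheses used in its proof. In this remark, lemma and equation numbers refer to [10].

(a) *Bifunctions.* There, $F_i$ satisfies (A1)–(A4). The function $\phi_i$ is nonnegative on the diagonal, upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Its monotonicity is assumed in Lemma 2.6, which defines the resolvents, and is used in (3.4). These conditions force $\phi_i(x,x)=0$, so $F_i+\phi_i$ satisfies (A1)–(A4). The additional compactness assumption of [10] is not needed.

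(b) *Hypotheses left unstated in [10].* They enter the original proof as follows.

| Hypothesis | Where it is used in [10] |
|---|---|
| (C1) | Lemma 3.2, derivation of (3.16), application of Lemma 2.8 |
| (C2) | Lemma 3.2; it follows from the rule for $\theta_n$ when $\epsilon_n/\delta_n\to0$ |
| (C3) for $\lambda_n$ and $\beta_n$ | derivation of (3.16) |
| (C3) for $\alpha_n$ | derivation of (3.18), which needs the stronger $\liminf\alpha_n(1-\alpha_n)>0$ |
| (C3) for $r_n$ | passage from (3.4) to (3.5) |
| demiclosedness of $I-S$ | the paragraph after (3.28) |

The computation (3.8) interchanges $\beta_n$ and $1-\beta_n$, and so produces the factor $\beta_n(1-k-\beta_n)$. The version of the algorithm with these weights interchanged is covered by the same substitution in our theorem.

(c) *Step size.* For $e_n\ne0$, the rule in [10] places $\gamma_n$ between $\epsilon$ and $\|e_n\|^2/\|L^*e_n\|^2-\epsilon$, with $\epsilon$ small. This implies (C4). For $e_n=0$, the value of $\gamma_n$ has no effect, and we may set it equal to $\epsilon$.

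(d) *Domain of $f$.* In [10], $f$ maps $C$ to $C$, although the iterates need not remain in $C$. Whenever that algorithm is defined, replacing $f$ by the contraction $fP_C$ on $H_1$ changes neither the iterates nor $p$.

## 4. Numerical example

The iterates in the following example can be computed exactly.

**Example 4.1.** Let $H_1=H_2=\mathbb R$, $C=Q=[0,2]$, $L=I$, $F_i=\phi_i=0$, $f\equiv1$ and $x_0=x_1=2$. Choose
$$\theta_n=\mu_n=0,\quad \alpha_n=\beta_n=\tfrac12,\quad r_n=\gamma_n=1,\quad \delta_n=\tfrac1{n+1},\quad\lambda_n=\tfrac n{n+1}.$$
Conditions (C1)–(C4) hold with $k=0$. Both resolvents equal $P_{[0,2]}$, so for $x_n\in[0,2]$ the algorithm reads
$$x_{n+1}=\frac1{n+1}+\frac n{n+1}\cdot\frac{x_n+Sx_n}{2}.$$

(a) Let $S=0$. Then $\Gamma=\{0\}$ and $x_n=2/n\to0$, in agreement with Theorem 3.2. If instead we take $\beta_n=1$, violating (C3), then $x_n=1+1/n\to1\notin\Gamma$.

(b) Keep $\beta_n=\frac12$, and let $Sx=0$ for $x\le1$ and $Sx=(1+x)/2$ for $x>1$. Then $Fix(S)=\Gamma=\{0\}$, and $S$ is $0$-demimetric because $|Sx|\le|x|$. Every hypothesis of Theorem 3.2 holds except the demiclosedness of $I-S$. Induction gives
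$$x_n=1+\frac1n\Big(\frac34\Big)^{n-1}\to1\notin\Gamma.$$

Thus the statement printed in [10] needs both restrictions on the parameters and a hypothesis on $S$ beyond the demimetric inequality.

## References

[1] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014** (2014), Article 17.

[2] P. Barros, R. Behling, V. Guigues and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[3] H.H. Bauschke and P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., **26** (2001), 248–264.

[4] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

[5] P.L. Combettes and S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6** (2005), 117–136.

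[6] M. Fukushima, *A relaxed projection method for variational inequalities*, Math. Programming, **35** (1986), 58–70.

[7] K.R. Kazmi and S.H. Rizvi, *Iterative approximation of a common solution of a split generalized equilibrium problem and a fixed point problem for nonexpansive semigroup*, Math. Sci., **7** (2013), Article 1.

[8] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[9] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[10] M.A. Olona and O.K. Narain, *An iterative method for a common solution of fixed point problem and split generalized equilibrium problem*, Nonlinear Funct. Anal. Appl., **30**(1) (2025), 133–152.

[11] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

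[12] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454 (2026).
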